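# Optimal Entry Complexity and Error Analysis for Nyström Approximation in the Trace Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard Nyström method has its best guarantee in the trace norm: about $k/\epsilon$ columns of an $m\times m$ kernel matrix are necessary and sufficient for it to come within a factor $1+\epsilon$ of the best rank-$k$ error. It therefore reads at least about $mk/\epsilon$ entries. We show that the problem is quadratically easier in $1/\epsilon$. First, we give an algorithm that adds a modified Nyström correction to a standard Nyström approximation. For small $\epsilon$ and large $m$, it attains the same guarantee from $O(k/\sqrt\epsilon)$ columns and $O(mk/\sqrt\epsilon)$ entries. Second, we prove that every adaptive randomized algorithm needs $\Omega(mk/\sqrt\epsilon)$ entries, whatever the form and rank of its output. The two bounds match for $(k/m)^{2/5}\le\epsilon\le1/\log m$. Finally, we show that the worst-case error ratio of the best approximation $CUC^T$ from $c$ columns is $1+(1+o(1))k^2/c^2$.

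## 1 Introduction

A kernel method on $m$ data points works with an $m\times m$ symmetric positive semidefinite (SPSD) matrix $A$. Each entry costs one kernel evaluation, so for large $m$ only a small part of $A$ can be computed. The Nyström method (Williams and Seeger, 2001) reads $c$ columns, which form a matrix $C$, and approximates $A$ by $CUC^T$. Its intersection matrix $U$ is the pseudoinverse of a $c\times c$ submatrix.

Wang and Zhang (2013, 2014) showed that this choice of $U$ limits the accuracy. In the Frobenius norm, the worst-case error ratio of the standard method grows with $m$. Their *modified Nyström method* chooses $U$ by least squares, and its error ratio does not grow with $m$. They proved that it needs $\Omega(k/\epsilon)$ columns to come within $1+\epsilon$ of the best rank-$k$ error, and they sought ways to compute it cheaply. The question behind their work is how much accuracy a better intersection matrix can buy, and at what cost.

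Much of the recent work on kernel approximation uses the trace norm and aims at
$$
\|A-\tilde A\|_*\le(1+\epsilon)\,\|A-A_k\|_* , \tag{1}
$$
where $A_k$ is the best rank-$k$ approximation and $\tilde A$ may have rank larger than $k$. Here there appears to be no reason to change the intersection matrix. The standard method attains (1) with about $k/\epsilon$ columns, independently of $m$, and fast samplers nearly reach this number. No sampler can do better for that method.

We show that the intersection matrix matters in the trace norm too. The modified method handles the leading eigenvectors well, while the standard method steadily reduces the rest of the spectrum. When they are combined, the first-order term $k/c$ disappears from the error ratio.

Our contributions are the following.

- We give the *Cholesky+adaptive³ algorithm*. It attains (1) with $c=O(k/\sqrt\epsilon+k\sqrt{\log k})$ columns and $O(mc+k^2/\epsilon^2)$ entries. To our knowledge, all earlier guarantees for (1) require at least order $mk/\epsilon$ entries.
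- We prove that any algorithm attaining (1) reads $\Omega(mk/\sqrt\epsilon)$ entries when $(k/m)^{2/5}\le\epsilon\le1/\log m$. In this range the entry complexity is therefore $\Theta(mk/\sqrt\epsilon)$, with no logarithmic gap.
- We prove that, as $\epsilon\to0$, $(1+o(1))k/\sqrt\epsilon$ columns are necessary and sufficient for an approximation $CUC^T$ to attain (1).

Section 2 fixes the notation and Section 3 reviews earlier work. Section 4 presents the algorithm, and Section 5 shows that it is optimal. All proofs are in the appendices.

## 2 Notation

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and trace norms, and $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. The Moore–Penrose inverse is $X^\dagger$, and $x_+=\max(x,0)$. Projectors are orthogonal and logarithms are natural. The symbol $\lesssim$ hides an absolute constant.

For an SPSD matrix $X$ with eigenvalues $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$, let $X_k$ be a best rank-$k$ approximation, and put
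$$
T_k(X)=\sum_{j>k}\lambda_j(X)=\|X-X_k\|_*,\qquad F_k(X)=\sum_{j>k}\lambda_j(X)^2=\|X-X_k\|_F^2 .
$$
Both are monotone in the semidefinite order. We often use the inequalities
$$
\|X\|_F^2/\|X\|_2\le\|X\|_*\le\sqrt{\operatorname{rank}X}\,\|X\|_F .
$$
If $\bar Y$ is the average of $n$ independent copies of a random matrix $Y$, then
$$
\mathbb E\|\bar Y-\mathbb EY\|_F^2\le\mathbb E\|Y\|_F^2/n. \tag{2}
$$

## 3 Previous Work

### 3.1 The Nyström Methods

Let $C$ contain $c$ columns of $A$, and let $W$ be the corresponding principal submatrix. The standard Nyström approximation is $CW^\dagger C^T$. Its residual $R=A-CW^\dagger C^T$ satisfies $0\preceq R\preceq A$. The modified approximation is $PAP$, where $P=CC^\dagger$. The trace error of the standard method is well understood.

**Lemma 1** (Guruswami and Sinop, 2012; Wang and Zhang, 2013). *For every SPSD $A$ and $c\ge k$, some choice of at most $c$ columns satisfies*
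$$
\|A-CW^\dagger C^T\|_*\le\frac{c+1}{c+1-k}\,T_k(A).
$$
*No bound valid for all $m\times m$ SPSD matrices has a factor smaller than $\frac{m-c}{m-k}(1+\frac kc)$.*

For the modified method in the squared Frobenius norm, Wang and Zhang (2014) proved the lower bound $\frac{m-c}{m-k}(1+\frac{2k}c)$. Wang, Luo and Zhang (2016) matched its order in $k/c$. Wang, Zhang and Zhang (2016) estimated the intersection matrix from entries sampled by the leverage scores of $C$, an idea that we also use.

### 3.2 Sampling Algorithms

Gittens and Mahoney (2013) proved relative-error trace bounds for leverage score sampling. Musco and Musco (2017) obtained such bounds from $\tilde O(mk/\epsilon)$ entries. For outputs of rank $k$ in the Frobenius norm, the entry complexity is $\tilde\Theta(mk/\epsilon)$ (Musco and Woodruff, 2017; Bakshi, Chepurko and Woodruff, 2020).

Randomly pivoted Cholesky (Chen et al., 2025) builds a standard Nyström approximation one column at a time. Starting from $R=A$, a *Cholesky step* picks $i$ with probability $R_{ii}/\operatorname{tr}R$ and replaces $R$ by $R-Re_ie_i^TR/R_{ii}$. It does nothing if $R=0$. The residual is kept implicitly, so $c$ steps read $O(mc)$ entries and take $O(mc^2)$ time.

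Epperly (2026) showed that this algorithm nearly attains the column count of Lemma 1. We need only the following constant-factor version. It is not new, but Appendix A.3 gives a short proof.

**Lemma 2.** *After $c_0=2k\big(1+\lceil\sqrt{\log 2k}\,\rceil\big)$ Cholesky steps, $\mathbb E\operatorname{tr}R\le3T_k(A)$.*

We also use adaptive sampling (Deshpande et al., 2006), which draws columns in proportion to their squared residual norms. Computing these norms would require the whole matrix. We avoid this with a variant of the rejection sampler of Bhattacharjee et al. (2026).

## 4 An Efficient Algorithm for the Trace Norm

Algorithm 1 forms a standard Nyström approximation with residual $R$. It then adds a rank-$O(k)$ truncation of an estimated modified Nyström approximation of $R$.

To see why this helps, let $T$ and $F$ be the trace and the squared Frobenius norm of the tail of the spectrum. With $s$ columns, the modified method has excess squared Frobenius error about $(k/s)F$. After truncation, this costs about $k\sqrt{F/s}$ in the trace norm. On the other hand, $s$ Cholesky steps remove about $sF/T$ from the tail. The loss is small when $F$ is small, and the gain is large when $F$ is large. For every $F$,
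$$
k\sqrt{F/s}-sF/T\le\frac{k^2}{4s^2}\,T .
$$

---

**Algorithm 1: The Cholesky+Adaptive³ Algorithm**

**Input:** an SPSD matrix $A$, a target rank $k$, and an integer $s\ge r:=2k+2$.

1. **Initialization.** Perform $c_0$ Cholesky steps.
2. **Standard Nyström step.** Perform $s$ more Cholesky steps, and call the residual $R$. If $R=0$, return $A-R$.
3. **Modified Nyström step.** Set $L=0$ and $\gamma=r^2/s^3$. Repeat the following three times.
   - **(a) Adaptive sampling.** Let $B=R-L$ and $D_i=R_{ii}+L_{ii}$. Draw $i$ and $j$ independently with probabilities proportional to $D_i$ and $D_j$. Accept $j$ with probability $\frac12\big(B_{ij}^2/(D_iD_j)+\gamma\big)$. Continue until there are $s$ acceptances. Let $Z\in\mathbb R^{m\times d}$, with rows $z_i^T$, be an orthonormal basis for the columns of $R$ accepted in all rounds so far.
   - **(b) Intersection matrix.** Draw $\lceil9s^3/r\rceil$ independent pairs $(i,j)$ with probabilities $p_{ij}=\|z_i\|^2\|z_j\|^2/d^2$. Let $Y$ be the average of $B_{ij}z_iz_j^T/p_{ij}$ over these pairs. Set $K=L+\frac12Z(Y+Y^T)Z^T$.
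   - **(c) Truncation.** Form the new $L$ from the $r$ largest positive eigenvalues of $K$ and their eigenvectors, or from all positive eigenvalues if there are fewer.
4. **Return** $\tilde A=(A-R)+L$ in factored form.

---

Each column of $R$ is a column of $A$ minus a combination of the Cholesky columns. Hence $\tilde A=CUC^T$ with $U\succeq0$, where $C$ has at most $c=c_0+4s$ columns of $A$. We assume $c\le m$, since otherwise one can read all of $A$.

**Theorem 3** (The Cholesky+Adaptive³ Algorithm). *Let $A$ be an $m\times m$ SPSD matrix and let $\epsilon\in(0,1]$. With a suitable $s=\Theta(k/\sqrt\epsilon)$, Algorithm 1 selects*
$$
c=O\big(k/\sqrt\epsilon+k\sqrt{\log k}\big)
$$
*columns, and its output satisfies*
$$
\mathbb E\Big(\|A-CUC^T\|_*-\|A-A_k\|_*\Big)_+\le\epsilon\,\|A-A_k\|_* .
$$
*In expectation it reads $O(mc+k^2/\epsilon^2)$ entries and takes $O(mc^2+ck^2/\epsilon^2)$ time. It uses $O(mc)$ space.*

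**Remark 1.** The theorem gives (1) in expectation. Because it bounds the positive part, running the algorithm with $p\epsilon$ in place of $\epsilon$ also gives (1) with probability at least $1-p$. No assumption on coherence or conditioning is needed. As in Lemma 1, the output has rank up to $c$, and the proof uses this. We make no claim about its truncation to rank $k$.

**Table 1.** Costs of attaining (1) when $(k/m)^{2/5}\le\epsilon\le1/\log m$.

| | Standard Nyström | Cholesky+adaptive³ |
|---|---|---|
| Columns | $\tilde\Theta(k/\epsilon)$ | $O(k/\sqrt\epsilon)$ |
| Entries | $\tilde\Theta(mk/\epsilon)$ | $O(mk/\sqrt\epsilon)$ |
| Time to form the factors | $\tilde O(mk^2/\epsilon^2)$ | $O(mk^2/\epsilon)$ |

## 5 Theoretical Analysis

Section 5.1 shows that the number of entries in Theorem 3 is optimal. Section 5.2 determines the optimal number of columns, including the leading constant.

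### 5.1 Lower Bound on the Number of Entries

A general algorithm need not read whole columns, and its output need not have low rank. It could return a low-rank matrix plus a diagonal or sparse one, or any other function of the entries it has seen. The next theorem covers all such algorithms.

**Theorem 4** (Lower Bound for All Algorithms). *Let $m$ exceed an absolute constant, and let $(k/m)^{2/5}\le\epsilon\le1/\log m$. Consider a randomized algorithm that adaptively reads exact entries of $A$ and returns an arbitrary matrix $\tilde A$. Suppose that it satisfies (1) with probability at least $2/3$ for every $m\times m$ SPSD matrix. Then on some input it reads $\Omega(mk/\sqrt\epsilon)$ entries in expectation. The same holds if it satisfies (1) in expectation.*

In this range, $\sqrt{\log k}\le1/\sqrt\epsilon$ and $k^2/\epsilon^2\le mk/\sqrt\epsilon$. Theorems 3 and 4 therefore match.

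**Corollary 5.** *Under the conditions of Theorem 4, the entry complexity of attaining (1) is $\Theta(mk/\sqrt\epsilon)$.*

### 5.2 Tight Error Bound for a Given Number of Columns

Let $\operatorname{opt}_c(A)$ be the minimum of $\|A-CUC^T\|_*$ over all choices of at most $c$ columns and all matrices $U$. Let $\rho(k,c)$ be the supremum of $\operatorname{opt}_c(A)/T_k(A)$ over SPSD matrices of all sizes with rank greater than $k$.

**Theorem 6** (Tight Error Bound). *As $c/k\to\infty$, uniformly in $k$,*
$$
1+\Big(1-\frac{2k}c\Big)\frac{k^2}{c^2}\;\le\;\rho(k,c)\;\le\;1+\big(1+o(1)\big)\frac{k^2}{c^2}.
$$
*The lower bound holds for all $c\ge2k$.*

By Lemma 1, the corresponding ratio for $U=W^\dagger$ is $1+(1+o(1))k/c$. So a free choice of the intersection matrix squares the excess error. The lower bound uses the block-diagonal matrices of Wang and Zhang (2014). In the Frobenius norm these are hardest as $m\to\infty$, whereas here we must take $m\approx c^3/k^2$.

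## 6 Conclusions and Future Work

Combining the standard and modified Nyström methods reduces the dependence on accuracy from $1/\epsilon$ to $1/\sqrt\epsilon$ in the trace norm. We have shown that this is optimal for the number of columns and, in the range of Theorem 4, for the number of entries.

Theorem 4 does not cover fixed $\epsilon$ with $m\to\infty$, and the exact entry complexity in that regime remains open. Our results are theoretical. We have not optimized the constants of Algorithm 1 or tested it on data.

## Appendix A: Proof of Theorem 3

Throughout this appendix, $q=k+1$, $r=2q$ and $\eta=r/s\le1$.

### A.1 Key Lemmas

The first lemma converts excess Frobenius error into excess trace error.

**Lemma 7.** *Let $R$ be SPSD, let $L$ be symmetric of rank at most $r$, and put $e=\|R-L\|_F^2-F_r(R)$. Then $\|R-L\|_*\le T_r(R)+4\sqrt{re}$.*

*Proof.* Let $\Pi$ be a rank-$r$ projector with $\Pi L=L$, and let $Q=I-\Pi$. Then
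$$
\|R-L\|_F^2=\|QR\|_F^2+\|\Pi RQ\|_F^2+\|\Pi R\Pi-L\|_F^2,\qquad\|QR\|_F^2\ge F_r(R).
$$
So each of the blocks $\Pi RQ$, $QR\Pi$ and $\Pi R\Pi-L$ has Frobenius norm at most $\sqrt e$. Each has rank at most $r$, and hence trace norm at most $\sqrt{re}$.

Let $\theta_1\ge\dots\ge\theta_r$ be the leading eigenvalues of $\Pi R\Pi$, and write $\lambda_j=\lambda_j(R)$. Interlacing gives $0\le\theta_j\le\lambda_j$. Therefore
$$
\sum_{j\le r}(\lambda_j-\theta_j)^2\le\sum_{j\le r}(\lambda_j^2-\theta_j^2)=\|R-\Pi R\Pi\|_F^2-F_r(R)\le e .
$$
The fourth block thus satisfies $\|QRQ\|_*=T_r(R)+\sum_{j\le r}(\lambda_j-\theta_j)\le T_r(R)+\sqrt{re}$. ∎

**Lemma 8.** *Let $R$ be SPSD, let $P$ be a projector, and let $K=PKP$ be symmetric. Let $L$ be obtained from $K$ by Step 3(c), and put*
$$
\xi^2=\|(I-P)R_r\|_F^2+\|K-PRP\|_F^2 .
$$
*Then $\|R-L\|_F^2\le12F_q(R)+14\xi^2$ and $\|R-L\|_*\le T_q(R)+108\sqrt r\,\xi$.*

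*Proof.* Write $\alpha^2$ and $\beta^2$ for the two terms of $\xi^2$, and let $\lambda=\lambda_{r+1}(R)$. For any $X$, define
$$
e(X)=\|R-X\|_F^2-F_r(R)=\|X-R_r\|_F^2-2\langle R-R_r,\,X-R_r\rangle . \tag{3}
$$
The matrix $L_0=PR_rP$ is SPSD, and $\|L_0-R_r\|_F^2\le2\alpha^2$. Since $\langle R-R_r,R_r\rangle=0$ and $\langle R-R_r,L_0\rangle\ge0$, we get $e(L_0)\le2\alpha^2$.

The matrix $L$ is a nearest SPSD matrix of rank at most $r$ to $K$, so $\|K-L\|_F\le\|K-L_0\|_F$. Expanding around $PRP$, and using $L=PLP$ and $L_0=PL_0P$, gives
$$
e(L)\le e(L_0)+2\langle K-PRP,L-L_0\rangle .
$$
With $e=e(L)$ and $x=\|L-R_r\|_F$, this yields $e\le2\alpha^2+2\beta(x+\sqrt2\alpha)$.

By (3), $x^2\le e+2\sqrt{2r}\lambda x$, so $x\le\sqrt e+2\sqrt{2r}\lambda$. Using $2\beta\sqrt e\le e/2+2\beta^2$ and $2\sqrt2\alpha\beta\le2\alpha^2+\beta^2$, we obtain
$$
e\le8\xi^2+12\sqrt r\lambda\xi\le14\xi^2+12q\lambda^2 .
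$$
The first claim follows because $F_q(R)\ge F_r(R)+q\lambda^2$. For the second,
$$
4\sqrt{re}\le4\sqrt{8r}\,\xi+4\sqrt{12\cdot r\lambda\cdot\sqrt r\xi}\le12\sqrt r\,\xi+q\lambda+96\sqrt r\,\xi .
$$
Now apply Lemma 7 and $T_q(R)\ge T_r(R)+q\lambda$. ∎

**Lemma 9.** *Fix $R$. Let $\xi_\ell$ be the quantity of Lemma 8 in round $\ell$ of Step 3, with $P=ZZ^T$. Then*
$$
r\,\mathbb E\xi_3^2\lesssim\eta^2sF_q(R)+\eta^4\big((\operatorname{tr}R)^2+s\|R\|_F^2\big).
$$

*Proof.* Condition on the state at the start of a round, and put $D=\sum_iD_i$. Since $R$ and $L$ are SPSD,
$$
|B_{ij}|\le\sqrt{R_{ii}R_{jj}}+\sqrt{L_{ii}L_{jj}}\le\sqrt{D_iD_j}.
$$
The acceptance probability therefore lies in $[\gamma/2,1]$. The accepted indices are independent, with distribution
$$
p_j=\frac{\|Be_j\|^2+\gamma DD_j}{M},\qquad M=\|B\|_F^2+\gamma D^2 .
$$
If $\Pi$ projects onto the range of $L$, then $\operatorname{tr}L=\operatorname{tr}(\Pi R)-\operatorname{tr}(\Pi B)\le\operatorname{tr}R+\sqrt r\|B\|_F$. Since $\gamma r\le1$, it follows that $M\le3\|B\|_F^2+8\gamma(\operatorname{tr}R)^2$.

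For a unit vector $v$, average $Lv+Be_jv_j/p_j$ over the $s$ accepted indices. This average lies in the range of $P$ and has mean $Rv$. By (2), $\mathbb E\|(I-P)Rv\|^2\le M/s$. Summing over the $r$ leading eigenvectors of $R$ gives
$$
\mathbb E\|(I-P)R_r\|_F^2\le\eta M .
$$
Given $Z$, the matrix $Y$ has mean $Z^TBZ$, and $d\le3s$. Since $PLP=L$, (2) gives
$$
\mathbb E\|K-PRP\|_F^2\le\frac{d^2\|B\|_F^2}{9s^3/r}\le\eta\|B\|_F^2 .
$$
Thus each round satisfies $\mathbb E\xi^2\le\eta\big(4\|B\|_F^2+8\gamma(\operatorname{tr}R)^2\big)$.

In round 1, $B=R$. In round $\ell+1$, Lemma 8 gives $\|B\|_F^2\le12F_q(R)+14\xi_\ell^2$. Hence
$$
\mathbb E\xi_3^2\lesssim\eta F_q(R)+\eta\gamma(\operatorname{tr}R)^2+\eta^3\|R\|_F^2 .
$$
Multiply by $r=\eta s$ and use $\gamma=\eta^2/s$. ∎

The next lemma shows that the progress made in Step 2 pays for the term $sF_q(R)$.

**Lemma 10.** *Let $R$ be the result of $s$ Cholesky steps from an SPSD matrix $R^{(0)}$ of trace $\tau>0$. Let $\lambda\ge\lambda_{q+1}(R^{(0)})$ be positive, and put $\Gamma=T_q(R^{(0)})-T_q(R)\ge0$. Then*
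$$
\mathbb E\,s\|R\|_F^2\le\tau^2,\qquad\mathbb E\,\frac{sF_q(R)}{\Gamma+\lambda}\le4\tau .
$$

*Proof.* Write $R^{(t+1)}=R^{(t)}-u_tu_t^T$. Given the past, the mean of $u_tu_t^T$ is $(R^{(t)})^2/\operatorname{tr}R^{(t)}$, read as zero if $R^{(t)}=0$. By monotonicity, the expected decrease of the trace in each step is at least $\mathbb E\|R\|_F^2/\tau$. The total decrease is at most $\tau$, which proves the first bound.

Let $Q_t$ project onto the complement of the $q$ leading eigenvectors of $R^{(t)}$, and put $g_t=u_t^TQ_tu_t$. By Ky Fan's principle,
$$
T_q(R^{(t+1)})\le\operatorname{tr}(Q_tR^{(t+1)})=T_q(R^{(t)})-g_t ,
$$
so $\sum_tg_t\le\Gamma$. Since $u_tu_t^T\preceq R^{(t)}$, we have $0\le g_t\le\lambda$. The conditional mean of $g_t$ is
$$
\mu_t=F_q(R^{(t)})/\operatorname{tr}R^{(t)}\ge F_q(R)/\tau .
$$

Put $\Psi=\sum_t(\mu_t/2-g_t)/\lambda$. Because $e^{-x}\le1-x/2$ on $[0,1]$, the conditional mean of $e^{-g_t/\lambda}$ is at most $e^{-\mu_t/(2\lambda)}$. Hence $\mathbb E\Psi_+\le\mathbb Ee^\Psi\le1$. Finally,
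$$
sF_q(R)/\tau\le\sum_t\mu_t\le2\Gamma+2\lambda\Psi_+\le2(\Gamma+\lambda)(1+\Psi_+).
$$
Divide by $\Gamma+\lambda$ and take expectations. ∎

### A.2 Proof of the Theorem

If $T_k(A)=0$, the first $k$ Cholesky steps recover $A$. Assume therefore that $\lambda:=\lambda_{k+1}(A)>0$. Suppose Steps 2–4 start from any standard Nyström residual $R^{(0)}$ of $A$, with trace $\tau$. We claim that
$$
\mathbb E\big(\|A-\tilde A\|_*-T_k(A)\big)_+\lesssim(k/s)^2\,\tau . \tag{4}
$$

We may assume $\tau>0$. Since $R^{(0)}\preceq A$, Lemma 10 applies with this $\lambda$, and
$$
T_q(R)=T_q(R^{(0)})-\Gamma\le T_k(A)-\lambda-\Gamma .
$$
Put $\Delta=108\sqrt r\,\xi_3$, with $\Delta=0$ if $R=0$. As $A-\tilde A=R-L$, Lemma 8 gives
$$
\|A-\tilde A\|_*-T_k(A)\le\Delta-(\Gamma+\lambda).
$$
Let $b=\eta^2(\tau^2+s\|R\|_F^2)^{1/2}$. The inequality $\Delta\le y+\Delta^2/(4y)$, with $y=\Gamma+\lambda+b$, gives
$$
(\Delta-\Gamma-\lambda)_+\le b+\frac{\Delta^2}{4(\Gamma+\lambda+b)} .
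$$
By Lemma 9, $\mathbb E[\Delta^2\mid R]\lesssim\eta^2sF_q(R)+b^2$. Therefore, by Lemma 10,
$$
\mathbb E(\Delta-\Gamma-\lambda)_+\lesssim\mathbb Eb+\eta^2\,\mathbb E\frac{sF_q(R)}{\Gamma+\lambda}\le(\sqrt2+4)\eta^2\tau .
$$
This proves (4). Lemma 2 gives $\mathbb E\tau\le3T_k(A)$. The error bound follows by taking $s$ to be a sufficiently large constant times $k/\sqrt\epsilon$.

The diagonal and the selected columns account for $O(mc)$ entries. Step 3(a) makes at most $2s/\gamma=O(k^2/\epsilon^2)$ proposals per round in expectation, and Step 3(b) reads $O(k^2/\epsilon^{3/2})$ entries. An entry of $B$ costs one entry of $A$ and $O(c)$ time. The matrix $Y$ has the form $Z^T(EZ)$, where $E$ is supported on the sampled pairs, and $EZ$ can be accumulated in $O(c)$ time per pair. All other operations take $O(mc^2)$ time and $O(mc)$ space. ∎

### A.3 Proof of Lemma 2

The argument combines a comparison with volume sampling (Deshpande and Vempala, 2006) and the one-step trace decrease (Chen et al., 2025).

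Write $T_j=T_j(A)$ and $T=T_k$, and assume $T>0$. Let $h=\lceil\sqrt{\log2k}\,\rceil$ and $\ell=k(1+h)$. Let $\tau_j$ be the residual trace after $j$ steps, so that $\tau_j\ge T_j$.

An ordered sequence $J$ of $\ell$ pivots has probability $\det A_{JJ}/(\tau_0\cdots\tau_{\ell-1})$. Hence
$$
\mathbb E[\tau_0\cdots\tau_{\ell-1}]=\ell!\sum_{j_1<\dots<j_\ell}\lambda_{j_1}(A)\cdots\lambda_{j_\ell}(A)\le\ell!\;T_0\cdots T_{k-1}\,\frac{T^{\ell-k}}{(\ell-k)!},
$$
where the inequality uses $j_i\ge i$. It follows that $\mathbb E\tau_\ell^{\ell-k}\le\ell^kT^{\ell-k}$. By Jensen's inequality, $\mathbb E\tau_\ell\le\ell^{1/h}T\le e^{1+h}T$.

Every residual satisfies $T_k(R)\le T$, so
$$
\|R\|_F^2\ge(\operatorname{tr}R-T)_+^2/k\ge\operatorname{tr}R\,(\operatorname{tr}R-2T)/k .
$$
Thus $\mathbb E\tau_{j+1}-2T\le(1-1/k)(\mathbb E\tau_j-2T)$. Since $(1-1/k)^\ell\le e^{-(1+h)}$, we get $\mathbb E\tau_{2\ell}\le3T$. ∎

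## Appendix B: Proof of Theorem 4

We hide random signs in the leading part of $A$ and mask them with a random Gram matrix. We then draw two inputs that give the same answers to the algorithm, and show that they are too far apart to share a good approximation.

### B.1 The Hard Instance

We will choose a small absolute constant $\kappa\in(0,1)$, and then a small absolute constant $a\in(0,1)$. Here $o(1)$ refers to $m\to\infty$. Put
$$
t=\lceil k\epsilon^{-3/2}\rceil,\qquad n=a/\sqrt\epsilon,\qquad\delta^2=\kappa t/n,\qquad u=mk/\sqrt\epsilon .
$$
The assumptions on $\epsilon$ give $t\le2\epsilon m$, $kn\le a\epsilon t$ and $t^2\le4u$.

Take disjoint index sets $I_1,\dots,I_k$ of size $\lfloor m/(2k)\rfloor$, and let $I_0$ contain the remaining indices. Define three matrices.

- $V\in\{0,1\}^{m\times k}$ has the indicators of $I_1,\dots,I_k$ as its columns.
- $S\in\mathbb R^{m\times k}$ has independent uniform signs $\sigma_{ib}$ in the rows $i\in I_0$, and zeros elsewhere. There are $M=k|I_0|\ge mk/2$ signs.
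- $G\in\mathbb R^{m\times t}$ is independent of $S$. Its rows $g_i$ are independent and uniform on the sphere of radius $\sqrt t$.

With $\theta=\delta^2mk$, let
$$
A=\theta VV^T+\delta(VS^T+SV^T)+GG^T+I .
$$
This is the sum of the three SPSD matrices $\theta(V+\delta S/\theta)(V+\delta S/\theta)^T$, $GG^T$ and $I-SS^T/(mk)$. The first has rank at most $k$, so
$$
T_k(A)\le m(t+1). \tag{5}
$$

We use the following result (Vershynin, 2012, Theorems 5.39 and 5.58). Let an $N\times d$ matrix, with $N\ge d$, have independent isotropic subgaussian rows, or independent isotropic subgaussian columns of norm $\sqrt N$. Then its singular values lie in $\sqrt N\pm(O(\sqrt d)+x)$ with probability at least $1-2e^{-\Omega(x^2)}$. For signs and spheres the constants are absolute.

It follows that, with probability $1-e^{-\Omega(m)}$,
$$
\tfrac m2I\preceq G^TG\preceq2mI,\qquad\|S\|_2^2\le2m . \tag{6}
$$
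Let $G_J$ denote the rows of $G$ indexed by $J$. For small $a$, with probability $1-o(1)$,
$$
G_JG_J^T\succeq\tfrac t2I\quad\text{for all }|J|\le kn . \tag{7}
$$
Indeed, each set of size $\lfloor kn\rfloor$ fails with probability $e^{-\Omega(t)}$, and there are at most $m^{kn}\le e^{at}$ such sets.

Suppose that an algorithm reads on average $Q\le\kappa mkn\le u$ entries of this random matrix. The diagonal is deterministic, so we may assume that it reads distinct unordered off-diagonal pairs. Let $\mathcal T$ consist of its random seed, its queries and their answers.

Let $d_i$ count the queries involving $i$. For $i\in I_0$, let $d_{ib}$ count the queries $(i,j)$ with $j\in I_b$. Then $\sum_i\mathbb Ed_i\le2Q$ and $\sum_{i,b}\mathbb Ed_{ib}\le Q$.

Let $(G',S')$ be a conditionally independent copy of $(G,S)$ given $\mathcal T$, and let $A'$ be the resulting matrix. It has the same law as $A$ and leads to the same output $\tilde A$.

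### B.2 Key Lemmas

Fix $i$, and condition on the collection $\mathcal F_i$ consisting of the seed, $S$, and all $g_j$ with $j\ne i$. Queries not involving $i$ then have known answers, and a query $(i,j)$ reveals exactly $\langle g_i,g_j\rangle$.

Apply Gram–Schmidt to these $g_j$ in the order queried, obtaining $w_1,w_2,\dots$. Put $\zeta_\ell=\langle g_i,w_\ell\rangle$ and $z_i=\sum_\ell\zeta_\ell w_\ell$. By rotation invariance and induction, the part of $g_i$ orthogonal to the directions measured so far is conditionally uniform on a sphere. Therefore $\mathbb E[g_i\mid\mathcal F_i,\mathcal T]=z_i$, and for $\ell\le t/2$,
$$
\mathbb E[\zeta_\ell\mid\text{past}]=0,\qquad\mathbb E[\zeta_\ell^2\mid\text{past}]\le\frac t{t-\ell+1}\le2 . \tag{8}
$$
Consequently,
$$
\mathbb E\|z_i\|^2\le2\mathbb Ed_i+t\,\mathbb P(d_i>t/2)\le4\mathbb Ed_i . \tag{9}
$$

**Lemma 11.** $\mathbb E\langle GG^T,G'G'^T\rangle\le2mt^2+16mQ\le24mu$.

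*Proof.* The left side equals $\mathbb E\|\mathbb E[GG^T\mid\mathcal T]\|_F^2$. The diagonal contributes $mt^2$. By Jensen's inequality, the rest of row $i$ contributes at most $\mathbb E\sum_{j\ne i}\langle g_j,z_i\rangle^2$.

This sum is at most $2m\|z_i\|^2$ when (6) holds, and it is always at most $mt^2$. Since (6) fails with probability at most $1/m$, summing over $i$ and using (9) proves the lemma. ∎

**Lemma 12.** $\mathbb E\big(\langle S,S'\rangle/M\big)^2\le54\sqrt\kappa+o(1)$.

*Proof.* Fix a sign $\sigma_\alpha$, where $\alpha=(i,b)$. Let $\mu_\alpha$ be its conditional mean given $\mathcal T$, the other signs, and all $g_j$ with $j\ne i$. Let $\mathcal E$ be the event that (7) holds for the sets avoiding $i$, and that
$$
d_i\le kn,\qquad d_{ib}\le n,\qquad\|z_i\|^2\le t/2 .
$$
By Markov's inequality, (9) and $kn\le t$,
$$
\mathbb P(\mathcal E^c)\le\frac{9\mathbb Ed_i}{kn}+\frac{\mathbb Ed_{ib}}n+o(1).
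$$

*The likelihood ratio.* Work on $\mathcal E$, and let $J$ be the set of indices queried together with $i$. Let $h$ be the vector in the span of $\{g_j:j\in J\}$ such that
$$
\langle h,g_j\rangle=2\delta\sigma_\alpha\mathbf 1[j\in I_b]\quad\text{for }j\in J .
$$
By (7), $\|h\|^2\le8\delta^2d_{ib}/t\le8\kappa$. If $\sigma_\alpha$ were flipped, the same answers would correspond to the projection $z_i+h$ in place of $z_i$.

The projection of $g_i$ onto a fixed subspace of dimension $d<t$ has density proportional to $(t-\|z\|^2)_+^{(t-d-2)/2}$. Adaptivity does not change the likelihood, because each query is a function of the seed and the earlier answers. So the likelihood ratio of the flipped sign to the true sign is
$$
\Lambda=\Big(1-\frac x{t-\|z_i\|^2}\Big)_+^{(t-d_i-2)/2},\qquad x=2\langle z_i,h\rangle+\|h\|^2 .
$$
Bernoulli's inequality gives $\Lambda\ge1-|x|$. Hence, on $\mathcal E$,
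$$
\sigma_\alpha\mu_\alpha=\frac{1-\Lambda}{1+\Lambda}\le|x| .
$$

*The size of $x$.* Condition on $\mathcal F_i$, and write $\langle z_i,h\rangle=\sum_\ell\zeta_\ell h_\ell$ with $h_\ell=\langle h,w_\ell\rangle$. The vector $w_\ell$ is a combination of the first $\ell$ queried vectors, whose inner products with $h$ are prescribed. So $h_\ell$ is determined before $\zeta_\ell$ is revealed.

Stop this sum before the first query that would violate $d_i\le kn$ or $d_{ib}\le n$. When (7) holds for the sets avoiding $i$, the stopped coefficients satisfy $\sum h_\ell^2\le8\kappa$. By (8), the stopped sum is then a martingale with second moment at most $16\kappa$. It equals $\langle z_i,h\rangle$ on $\mathcal E$. Thus $\mathbb E[|x|\mathbf 1_{\mathcal E}]\le8\sqrt\kappa+8\kappa$, and
$$
\mathbb E\mu_\alpha^2=\mathbb E[\sigma_\alpha\mu_\alpha]\le16\sqrt\kappa+\mathbb P(\mathcal E^c).
$$

*Averaging.* Over all $\alpha$, the average of $\mathbb Ed_i$ is at most $4\kappa kn$, and that of $\mathbb Ed_{ib}$ is at most $2\kappa n$. So the average of $\mathbb E\mu_\alpha^2$ is at most $54\sqrt\kappa+o(1)$.

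For $\beta\ne\alpha$, we have $\mathbb E[\sigma_\alpha\sigma_\beta\mid\mathcal T]=\mathbb E[\mu_\alpha\sigma_\beta\mid\mathcal T]$. Jensen's inequality now gives
$$
\mathbb E\langle S,S'\rangle^2=\sum_{\alpha,\beta}\mathbb E\big(\mathbb E[\sigma_\alpha\sigma_\beta\mid\mathcal T]\big)^2\le M+M\sum_\alpha\mathbb E\mu_\alpha^2 .
$$
Divide by $M^2$. ∎

### B.3 Proof of the Theorem

Write $A-A'=E+H$, where
$$
E=\delta\big(V(S-S')^T+(S-S')V^T\big),\qquad H=GG^T-G'G'^T .
$$
Assume that (6) holds for both samples. Then $\|H\|_2\le2m$.

Let $P$ project onto the range of $E$, which has dimension at most $2k$. Keeping only the diagonal blocks with respect to $P$ does not increase the trace norm. Hence
$$
\|A-A'\|_*\ge\|E+PHP\|_*+\|(I-P)H(I-P)\|_*\ge\|E\|_*+\|H\|_*-12km .
$$
Let $\Pi$ and $\Pi'$ project onto the ranges of $G$ and $G'$. We have $\|\Pi-\Pi'\|_2\le1$, so $\|H\|_*\ge\langle\Pi-\Pi',H\rangle$. By (6), $\Pi\preceq\frac2mGG^T$, and likewise for $\Pi'$. Therefore
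$$
\|A-A'\|_*\ge2mt+\|E\|_*-\tfrac4m\langle GG^T,G'G'^T\rangle-12u . \tag{10}
$$

By Lemma 12, we can fix $\kappa$ so that $\langle S,S'\rangle\le M/2$ with probability at least $0.9$. On that event $\|S-S'\|_F^2\ge mk/2$, while $\|S-S'\|_2\le2\sqrt{2m}$. So $\|S-S'\|_*\ge k\sqrt m/6$. Since $V^T(S-S')=0$ and $V^TV=\lfloor m/(2k)\rfloor I$,
$$
\|E\|_*=2\delta\sqrt{\lfloor m/(2k)\rfloor}\,\|S-S'\|_*\ge\frac{\delta m\sqrt k}6\ge\frac u6\sqrt{\kappa/a}. \tag{11}
$$
By Lemma 11 and Markov's inequality, $\frac4m\langle GG^T,G'G'^T\rangle\le960u$ with probability at least $0.9$. Thus, with probability at least $0.8-o(1)$,
$$
\|A-A'\|_*\ge2mt+\big(\tfrac16\sqrt{\kappa/a}-972\big)u .
$$

Suppose the algorithm succeeds with probability at least $2/3$. By conditional independence and Jensen's inequality, its output satisfies (1) for both $A$ and $A'$ with probability at least $4/9$. In that case (5) gives
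$$
\|A-A'\|_*\le2(1+\epsilon)m(t+1)\le2mt+8u .
$$
Since $0.8+4/9>1$, the two events intersect. This is a contradiction when $a$ is small enough. Hence $Q>\kappa mkn=\kappa a\,mk/\sqrt\epsilon$.

If instead (1) holds in expectation, then $\mathbb E\|A-A'\|_*\le2mt+8u$. On the other hand, (6) fails with probability $e^{-\Omega(m)}$. So (10), (11) and Lemma 11 give
$$
\mathbb E\|A-A'\|_*\ge2mt+\big(\tfrac18\sqrt{\kappa/a}-109\big)u ,
$$
and the same conclusion follows. ∎

## Appendix C: Proof of Theorem 6

### C.1 The Lower Bound

Let $n=\lceil c^3/k^3\rceil$ and $m=kn$. Let $A$ have $k$ diagonal blocks equal to $I_n+\theta vv^T$, where $v=\mathbf 1/\sqrt n$ and $\theta>0$. Then $T_k(A)=m-k\le c^3/k^2$.

Extra columns cannot increase the optimal error, so suppose that exactly $c$ columns are selected, with $c_b$ in block $b$. The trace error is at least the sum of the errors in the diagonal blocks. There are finitely many selections, so it suffices to bound each error, uniformly in $U$, as $\theta\to\infty$. If some $c_b=0$, the error tends to infinity.

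Suppose $1\le c_b<n$. The selected columns of block $b$ span the zero-sum vectors supported on the selected indices, together with one more unit vector $y$. This vector lies in the plane spanned by the indicators of the selected and unselected indices. Its angle $\varphi$ with $v$ satisfies
$$
\tan\varphi=\frac{\sqrt{n/c_b-1}}{1+\theta}.
$$
Let $y_\perp$ be a unit vector orthogonal to $y$ in that plane. Let $Q$ project onto the zero-sum vectors supported on the unselected indices.

The matrix $Z=Q\pm(yy_\perp^T+y_\perp y^T)$ has spectral norm one, and $x^TZx'=0$ for any two selected columns $x,x'$ of the block. With a suitable sign, the error in this block is therefore at least
$$
\langle Z,I_n+\theta vv^T\rangle=n-c_b-1+\theta\sin2\varphi\;\longrightarrow\;n-c_b-1+2\sqrt{n/c_b-1}.
$$
The limit is also a valid lower bound when $c_b=n$. By $\sqrt{x-1}\ge\sqrt x-1$ and convexity, the sum of the limits is at least
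$$
m-c-3k+2k\sqrt{m/c}\ge(m-k)+(c-2k).
$$
Dividing by $m-k$ proves the lower bound. ∎

### C.2 The Upper Bound

Apply (4) to the residual of $2k$ columns given by Lemma 1, with $s=\lfloor(c-2k)/4\rfloor$. This shows that, for an absolute constant $C_0\ge1$,
$$
\operatorname{opt}_c(A)\le(1+C_0k^2/c^2)\,T_k(A)\qquad\text{whenever }c\ge18k. \tag{12}
$$
To reduce the constant to one, we make the same columns serve both the leading part and the tail.

Put $T=T_k(A)$, $\eta=k/c$ and $\delta=\eta^{1/4}$. From now on, $o(1)$ refers to $\eta\to0$. We may assume $m>c$.

**Reduction to a tail of small spectral norm.** Let $\Lambda=4C_0kT/c^2$. If $\lambda_{2k+1}(A)>\Lambda$, then $T_{2k}(A)\le(1-4C_0\eta^2)T$. In that case (12), with $2k$ in place of $k$, gives $\operatorname{opt}_c(A)\le T$.

Otherwise, let $r\in[k,2k]$ be the smallest integer with $\lambda_{r+1}(A)\le\Lambda$. Then
$$
T_r(A)\le T-(r-k)\Lambda\le T-(r^2-k^2)T/c^2 .
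$$
So it suffices to prove
$$
\operatorname{opt}_c(A)\le T_r(A)+(1+o(1))\,r^2T/c^2. \tag{13}
$$
Let $B=A-A_r$, $d_i=B_{ii}$, $f_i=\|Be_i\|^2$ and $F=\sum_if_i$. If $F=0$, Lemma 1 gives zero error, so assume $F>0$. Let $V$, with rows $v_i^T$, contain the $r$ leading eigenvectors of $A$.

**The leading part.** We construct a matrix $X\in\mathbb R^{m\times r}$ with at most $c$ nonzero rows such that $V^TX=I$ and $BX$ is small.

The dual-set spectral–Frobenius sparsification lemma (Boutsidis et al., 2014) gives weights $s_i\ge0$, at most $4r$ of them nonzero, with
$$
\sum_is_iv_iv_i^T\succeq I/4,\qquad\sum_is_if_i\le F .
$$
With $D=\operatorname{diag}(\sqrt{s_i})$, the matrix $X_0=D(V^TD)^\dagger$ satisfies $V^TX_0=I$ and $\|BX_0\|_F\le2\sqrt F$.

Given any $X$ with $V^TX=I$, draw $n$ independent indices with probabilities
$$
p_i=(1-\delta)f_i/F+\delta\|v_i\|^2/r .
$$
Let $Y$ be the average of $e_iv_i^T/p_i$, and put $X'=Y+X(I-V^TY)$. Then $V^TX'=I$. Since $\mathbb EY=V$ and $BV=0$, applying (2) to the two terms of $BX'$ gives
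$$
\big(\mathbb E\|BX'\|_F^2\big)^{1/2}\le\sqrt{\frac rn}\Big(\sqrt{\frac F{1-\delta}}+\frac{\|BX\|_F}{\sqrt\delta}\Big).
$$
Apply this to $X_0$ with $\lceil\delta c\rceil$ indices, and fix an outcome $X_1$ with $\|BX_1\|_F\lesssim\sqrt{\eta F}/\delta$. Apply it again to $X_1$ with $n=c-4r-\lceil\delta c\rceil=(1-o(1))c$ indices $i_1,\dots,i_n$. Since $\sqrt\eta/\delta^{3/2}=o(1)$, the result $X_2$ satisfies
$$
\mathbb E\|BX_2\|_*\le(1+o(1))\,r\sqrt{F/c}.
$$

Let $J$ be the set of all indices used, let $C$ contain these columns of $A$, and put $P=CC^\dagger$. The matrix $AX_2V^T=A_r+BX_2V^T$ has its range in that of $C$. Hence $\|(I-P)A_r\|_*\le\|BX_2\|_*$, and
$$
\mathbb E\|A_r-PA_rP\|_*\le(2+o(1))\,r\sqrt{F/c}. \tag{14}
$$

**The tail.** Let $x_i=B^{1/2}e_i$, so that $\|x_i\|^2=d_i$ and $x_i^TBx_i=f_i$. Let $\Pi$ project onto the span of $\{x_i:i\in J\}$. Let $\Pi'$ project onto its subspace
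$$
\{B^{1/2}w:\ w\text{ is supported on }J,\ V^Tw=0\},
$$
which has codimension at most $r$ in that span.

Put $N=B^{1/2}\Pi'B^{1/2}\preceq B$. Its range lies in that of $C$, because $Bw=Aw$ when $V^Tw=0$. So $PA_rP+N$ has the form $CUC^T$, and
$$
\operatorname{opt}_c(A)\le\|A_r-PA_rP\|_*+T_r(A)-\operatorname{tr}N. \tag{15}
$$

To bound $\operatorname{tr}N$ from below, put $\pi_i=(1-\delta)\min(f_i/F,\,2d_i/T)\le p_i$, and define
$$
G=\sum_{j=1}^n\frac{\pi_{i_j}}{p_{i_j}}\,\frac{x_{i_j}x_{i_j}^T}{d_{i_j}},\qquad\bar G=\mathbb EG\preceq\frac{2n}TB .
$$
Terms with $\pi_i=0$ are omitted. Let $\Phi$ be the positive part of $2G-G^2$. Then $\Phi\preceq\Pi$ and $\Phi\preceq2G$. Since $B^{1/2}\Pi B^{1/2}-N$ has rank at most $r$,
$$
\operatorname{tr}N\ge T_r(B^{1/2}\Pi B^{1/2})\ge T_r(B^{1/2}\Phi B^{1/2})\ge\langle B,2G-G^2\rangle-2\sqrt r\,\|B^{1/2}GB^{1/2}\|_F. \tag{16}
$$

Each summand of $G$ is SPSD with norm at most one, so $\mathbb EG^2\preceq\bar G+\bar G^2$. Also $\|\bar G\|_2\le2n\Lambda/T=O(\eta)$. For every $i$ with $d_i>0$,
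$$
\min\Big(\frac{f_i^2}{Fd_i},\frac{2f_i}T\Big)\ge\frac{2f_i}T-\frac{Fd_i}{T^2}.
$$
Summing over $i$ and using $\sum_id_i\le T$ gives $\langle B,\bar G\rangle\ge(1-\delta)nF/T$. Therefore
$$
\mathbb E\langle B,2G-G^2\rangle\ge(1-\|\bar G\|_2)\langle B,\bar G\rangle\ge(1-o(1))\,cF/T .
$$

Each summand of $B^{1/2}GB^{1/2}$ has Frobenius norm $\pi_if_i/(p_id_i)\le2F/T$. The mean of the sum has Frobenius norm at most $(2n/T)\|B^2\|_F=O(\eta)\sqrt F$. By (2), the last term of (16) has expectation at most
$$
O\big(\sqrt{rc}\,F/T+\eta\sqrt{rF}\big)=O(\sqrt\eta)\big(cF/T+r\sqrt{F/c}\big).
$$

**Combining the bounds.** Taking expectations in (15), and using (14) and (16), we obtain
$$
\operatorname{opt}_c(A)\le T_r(A)+(2+o(1))\,r\sqrt{F/c}-(1-o(1))\,cF/T .
$$
The maximum of the last two terms over $F\ge0$ is $(1+o(1))\,r^2T/c^2$. This proves (13) and the theorem. ∎
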